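# An Elementary Stability Analysis of the Matrix Dynamics for Online Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the classification, stated by Hiraoka et al., of the fixed points of the continuous-time flow for online LDA and of their Lyapunov stability. The between-class covariance is assumed positive semidefinite and the within-class covariance positive definite. Repeated eigenvalues are allowed. Instability follows from turning one column, and stability from writing the loss of potential as a sum of nonnegative terms. Only basic linear algebra and calculus are used.

## 1 Introduction

Online linear discriminant analysis (LDA) can be built on a potential flow of $N\times L$ matrices. Hiraoka et al. [1] classified the fixed points of this flow and found that spurious solutions, as well as true ones, can be stable. This classification, Theorems 1–3 of [1], is their main result. It is stated there without proof. I know of no published proof that covers the spurious solutions, although I have not seen the two Japanese reports cited in [1].

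After a change of variables, the same potential appears in principal component analysis [2][3] and in orbital minimization [4]. The closest proof is that of Lu and Thicke [5]. For a definite matrix, they find the critical points and show, by a full second-order expansion, that every local optimum is global. Stability then follows from the theorem of Absil and Kurdyka [6] on analytic gradient flows, which rests on the Łojasiewicz inequality [7]. However, the definite case has no stable spurious solutions. For a semidefinite matrix, the global optima are treated in [8]. A related flow with a different potential is analyzed through the Morse–Bott property in [9].

In the present paper, the whole classification is proved directly. No Hessian is computed, no manifold of fixed points is described, and no theorem on analytic functions is used. True and spurious solutions are handled by the same argument. References are given for credit only, and no step of the proof depends on them.

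## 2 Matrix Dynamics of Online LDA

### 2.1 The potential flow

Throughout, $B$ and $W$ are real symmetric $N\times N$ matrices, with $B$ positive semidefinite and $W$ positive definite. The generalized eigenvalues, defined by $B\boldsymbol p=\lambda W\boldsymbol p$, are $\lambda_1\ge\cdots\ge\lambda_N\ge0$. For an $N\times L$ matrix $A$ with $L\le N$, put $J_B=A^TBA$ and $J_W=A^TWA$. The potential and the flow are

$$\phi(A)=\mathrm{Tr}\left[J_B\left(I-\tfrac12J_W\right)\right],\tag{1}$$

$$\dot A=\tfrac12\nabla\phi(A)=BA-\tfrac12BAJ_W-\tfrac12WAJ_B.\tag{2}$$

We use the Frobenius norm and write $g=\|\nabla\phi(A)\|$. Along a solution,

$$\|\dot A\|=g/2,\qquad \dot\phi=g^2/2.\tag{3}$$

The set $\mathcal A_L$ of true solutions consists of the matrices $(\boldsymbol p_1,\cdots,\boldsymbol p_L)Q$, where $Q$ is orthogonal and the $\boldsymbol p_i$ are any $W$-orthonormal generalized eigenvectors for $\lambda_1,\cdots,\lambda_L$. This is the normalization for which $J_W=I$ on $\mathcal A_L$, as required in [1].

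Fixed points are in general not isolated, and *stable* means stable in the sense of Lyapunov: solutions starting close enough to the point remain in any prescribed neighborhood of it for all $t\ge0$.

### 2.2 Change of variables

Put

$$X=W^{1/2}A,\qquad C=W^{-1/2}BW^{-1/2},\qquad P=XX^T,\qquad M=2C-CP-PC.$$

The symmetric matrix $C$ has eigenvalues $\lambda_1,\cdots,\lambda_N$. Since $J_B=X^TCX$ and $J_W=X^TX$, we have, as in [5][8],

$$2\phi(A)=\mathrm{Tr}[C(2P-P^2)],\qquad \nabla\phi(A)=W^{1/2}MX.\tag{4}$$

In particular, near any given point,

$$MP=W^{-1/2}\,\nabla\phi(A)\,X^T=O(g).\tag{5}$$

All constants in $O(\cdot)$ are uniform for $A$ in a small neighborhood of the point considered. Orthonormal changes of basis preserve the norm, so the bases used below may depend on $A$, even discontinuously.

## 3 Fixed Points and Their Stability

The statements in this section are those of [1], with the same numbering.

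**Theorem 1** *The fixed points of (2) are exactly the matrices $A$ with*

$$BA=WAJ_B,\tag{6}$$

$$J_B=J_BJ_W=J_WJ_B.\tag{7}$$

*Proof.* Let $A$ be a fixed point and put $D=I-J_W$. Multiplying (2) by $A^T$ gives $J_BD+DJ_B=0$. Multiplying this by $D$ and taking the trace gives

$$0=\mathrm{Tr}[DJ_BD]=\|B^{1/2}AD\|^2.$$

Hence $BA=BAJ_W$. Substitution in (2) yields (6). Multiplication by $A^T$ and transposition yield (7).

Conversely, (6) and (7) give $BAJ_W=WAJ_BJ_W=WAJ_B=BA$, so (2) vanishes. ∎

**Corollary 1** *At a fixed point with $J_W\ne I$, the matrix $J_B$ is singular.*

**Corollary 2** *Every fixed point can be brought, by a substitution $A\mapsto AR$ with $R$ orthogonal, to the form*

$$J_B=\mathrm{diag}(\beta_1,\cdots,\beta_K,0,\cdots,0),\qquad J_W=\mathrm{diag}(1,\cdots,1,\omega_{K+1},\cdots,\omega_L),\tag{8}$$

*with $\beta_1\ge\cdots\ge\beta_K>0$ and $\omega_{K+1}\ge\cdots\ge\omega_L$.*

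Both follow from (7). The two symmetric matrices commute, so they can be diagonalized together, and their diagonal entries then satisfy $\beta_i(\omega_i-1)=0$.

The substitution preserves distances, $\phi$, the flow and $\mathcal A_L$. We therefore take fixed points in the form (8), writing $\omega_i=1$ for $i\le K$ and $\beta_i=0$ for $i>K$. By (6) and (8), the columns $\boldsymbol x_i$ of $X$ are mutually orthogonal, and

$$C\boldsymbol x_i=\beta_i\boldsymbol x_i,\qquad \|\boldsymbol x_i\|^2=\omega_i,\qquad 2\phi(A)=\beta_1+\cdots+\beta_K.\tag{9}$$

Thus $\beta_1,\cdots,\beta_K$ are eigenvalues of $C$, and $\phi$ takes only finitely many values on the fixed points.

**Theorem 2** *Among the fixed points with $J_W=I$, the stable ones are exactly the elements of $\mathcal A_L$.*

**Theorem 3** *When $\mathrm{rank}\,B\ge L$, a fixed point with $J_W\ne I$ is stable exactly when its form (8) satisfies both of the following:*

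1. *$\omega_i>2$ for all $i>K$;*
2. *$\beta_i=\lambda_i$ for all $i\le K$.*

Condition 2 is printed in [1] with the words "$L$ largest generalized eigenvectors", which must be read as the $K$ largest generalized eigenvalues. Merely belonging to the $L$ largest is not enough. For $W=I$ and $B=\mathrm{diag}(2,1,0)$, the fixed point $A=(\boldsymbol e_2,2\boldsymbol e_3)$ is unstable by Lemma 1 below.

## 4 Deciding Stability

### 4.1 Turning one column

Moving a column toward an unused eigenvector is a familiar device, used for example in [5]. Along the path chosen here, one exact formula covers all cases, including the threshold $\omega_j=2$, at which linearization can be inconclusive.

**Lemma 1** *Let $A$ be a fixed point in the form (8). Suppose that $C\boldsymbol v=\lambda\boldsymbol v$ for a unit vector $\boldsymbol v$ orthogonal to all columns of $X$. If $\beta_j<\lambda$ and $\omega_j\le2$ for some $j$, then $A$ is unstable.*

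*Proof.* Replace $\boldsymbol x_j$ by $\sqrt{1-s}\,\boldsymbol x_j+\sqrt s\,\boldsymbol v$, where $0<s<1$. The matrices $J_B$ and $J_W$ stay diagonal. Only the pair $(\beta_j,\omega_j)$ changes, and it becomes $(1-s)(\beta_j,\omega_j)+s(\lambda,1)$. Since $\omega_j=1$ or $\beta_j=0$, the quantity $2\phi=\sum_i\beta_i(2-\omega_i)$ increases by

$$s\,(\lambda-\beta_j)\,\big((1-s)(2-\omega_j)+s\big)>0.\tag{10}$$

So there are points $A_0$ arbitrarily near $A$ with $\phi(A_0)>\phi(A)$.

Because $\phi$ takes finitely many values on the fixed points, some closed ball $U$ around $A$ contains no fixed point with potential above $\phi(A)$. For $A_0\in U$ as above, $g$ therefore has a positive lower bound on the compact set $U\cap\{\phi\ge\phi(A_0)\}$. If the solution from $A_0$ stayed in $U$, then (3) would give $\phi\to\infty$, which is impossible in $U$. Hence it leaves $U$. ∎

### 4.2 Splitting the potential

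We write the matrix $2P-P^2$ of (4) as a projection minus a square. The projection nearly commutes with $C$, and the matrix being squared nearly anticommutes with $C$.

**Lemma 2** *Suppose that, at $A_*$, the matrix $J_W$ has $k$ eigenvalues equal to $1$ and all its other eigenvalues exceed $2$. Then for every $A$ near $A_*$ there are an orthogonal projection $\Pi$ of rank $k$ and a symmetric matrix $H$ such that*

$$2P-P^2=\Pi-H^2,\qquad C\Pi-\Pi C=O(g),\qquad CH+HC=O(g).\tag{11}$$

*Proof.* Use an orthonormal basis in which $P=\mathrm{diag}(p_i)$. The $p_i$ are the eigenvalues of $J_W$ together with $N-L$ zeros. So there is $\delta\in(0,\frac12]$ such that, near $A_*$, exactly $k$ of them lie in $[\frac12,\frac32]$, and each of the others is either $0$ or at least $2+\delta$. Define $\Pi=\mathrm{diag}(\pi_i)$ and $H=\mathrm{diag}(h_i)$ by

$$(\pi_i,h_i)=\begin{cases}(1,\ 1-p_i)&\text{if }p_i\in[\frac12,\frac32],\\[2pt] \big(0,\ \sqrt{p_i(p_i-2)}\big)&\text{otherwise.}\end{cases}$$

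These numbers are bounded, and $2p_i-p_i^2=\pi_i-h_i^2$.

It remains to show that $(\pi_j-\pi_i)C_{ij}$ and $(h_i+h_j)C_{ij}$ are $O(g)$. By symmetry we may assume $p_i\le p_j$. The $(i,j)$ entry of (5) reads

$$p_j\,(2-p_i-p_j)\,C_{ij}=O(g).\tag{12}$$

- If $p_i=p_j=0$, both expressions vanish.
- If $p_i,p_j\in[\frac12,\frac32]$, then $\pi_j-\pi_i=0$ and $h_i+h_j=2-p_i-p_j$, so (12) gives the claim.
- Otherwise $p_j\ge\frac12$ and $|2-p_i-p_j|\ge\delta$, so $C_{ij}$ itself is $O(g)$ by (12). ∎

**Lemma 3** *Let $A_*$ be a fixed point with $2\phi(A_*)=\lambda_1+\cdots+\lambda_k$, where $0\le k\le N$. Suppose that, for every $A$ near $A_*$, (11) holds with an orthogonal projection $\Pi$ of rank $k$ and a symmetric $H$. Then $A_*$ is stable.*

*Proof.* Put $E=2\phi(A_*)-2\phi(A)$. We first show that $0\le E=O(g^2)$.

Use an orthonormal basis in which $C=\mathrm{diag}(\lambda_1,\cdots,\lambda_N)$. Within each eigenspace of $C$, choose it so that the corresponding diagonal block of $\Pi$ is diagonal. Let $d_a=1-\Pi_{aa}$ for $a\le k$ and $d_a=\Pi_{aa}$ for $a>k$. Then $0\le d_a\le1$, and $\mathrm{Tr}\,\Pi=k$ means $\sum_{a\le k}d_a=\sum_{a>k}d_a$. Therefore (4) and (11) give

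$$E=\sum_{a\le k}\lambda_ad_a-\sum_{a>k}\lambda_ad_a+\mathrm{Tr}[CH^2]=\sum_a|\lambda_a-\lambda_k|\,d_a+\sum_{a,b}\lambda_aH_{ab}^2,\tag{13}$$

where $\lambda_0=\lambda_1$ if $k=0$. Every term on the right is nonnegative.

By (11), $(\lambda_a+\lambda_b)H_{ab}=O(g)$. Thus $H_{ab}=O(g)$ whenever $\lambda_a>0$, and the second sum on the right is $O(g^2)$.

Likewise $(\lambda_a-\lambda_b)\Pi_{ab}=O(g)$. By the choice of basis, all off-diagonal entries of $\Pi$ are then $O(g)$. Since $\Pi^2=\Pi$,

$$d_a(1-d_a)=\Pi_{aa}-\Pi_{aa}^2=\sum_{b\ne a}\Pi_{ab}^2=O(g^2).$$

As $E\to0$ for $A\to A_*$, (13) forces $d_a\le\frac12$ near $A_*$ whenever $\lambda_a\ne\lambda_k$. For these indices $d_a=O(g^2)$, so the first sum is also $O(g^2)$. Hence there is $\kappa>0$ such that

$$0\le E\le\kappa^2g^2\tag{14}$$

on an open ball around $A_*$.

A point of this ball with $E=0$ is a local maximum of $\phi$, and hence a fixed point. Where $E>0$, (3) and (14) give

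$$-\frac{d}{dt}\sqrt E=\frac{g^2}{2\sqrt E}\ge\frac{g}{2\kappa}=\frac{\|\dot A\|}{\kappa}.$$

So, as long as the solution is in the ball,

$$\|A(t)-A_*\|\le\|A(0)-A_*\|+\kappa\sqrt{E(A(0))}.$$

The right side tends to $0$ as $A(0)\to A_*$. A solution starting close enough therefore never reaches the boundary of the ball, and it stays as near to $A_*$ as we wish. ∎

The first sum on the right of (13) is the one in the classical proof of Ky Fan's maximum principle [10]. The passage from (14) to a bound on the length of a solution is Łojasiewicz's argument [7]. An inequality of the type (14) is known for quadratic functions under orthogonality constraints [11].

### 4.3 True and spurious solutions

*Proof of Theorem 2.* Let $J_W=I$. By (9), the $\boldsymbol x_i$ are orthonormal eigenvectors of $C$, so $A\in\mathcal A_L$ exactly when $\beta_i=\lambda_i$ for all $i\le L$. If this holds, Lemmas 2 and 3 with $k=L$ show that $A$ is stable.

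Otherwise, complete the columns to an orthonormal eigenbasis of $C$. One of the added vectors has eigenvalue greater than $\beta_L$, and Lemma 1 applies with $j=L$. ∎

*Proof of Theorem 3.* If both conditions hold, Lemmas 2 and 3 with $k=K$ show that $A$ is stable.

For the converse, note that the hypotheses give $K<L$ and $K<\mathrm{rank}\,B$. Let $\lambda$ be the largest eigenvalue of $C$ on the orthogonal complement of $\boldsymbol x_1,\cdots,\boldsymbol x_K$, and let $\boldsymbol v$ be a corresponding unit eigenvector in that complement. Since $K<\mathrm{rank}\,B$, we have $\lambda>0$. Hence $\boldsymbol v$ is also orthogonal to the remaining columns, which lie in $\ker C$.

If condition 1 fails, then $\omega_L\le2$ and $\beta_L=0<\lambda$, so Lemma 1 applies with $j=L$. If condition 2 fails, then $K\ge1$ and $\beta_K<\lambda$, so it applies with $j=K$. ∎

## 5 When the Rank of B Is Small

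The proof of the classification in [1] is now complete. The same lemmas also settle the case excluded from Theorem 3.

**Theorem 4** *When $\mathrm{rank}\,B<L$, a fixed point is stable exactly when $K=\mathrm{rank}\,B$ or both conditions of Theorem 3 hold.*

*Proof.* If $K<\mathrm{rank}\,B$, the proof of Theorem 3 applies unchanged.

Let $A_*$ be a fixed point with $K=\mathrm{rank}\,B$. Then $\boldsymbol x_1,\cdots,\boldsymbol x_K$ span the range of $C$, so $PC=C$ at $A_*$ and $2\phi(A_*)=\lambda_1+\cdots+\lambda_N$. We apply Lemma 3 with $k=N$, $\Pi=I$ and $H=I-P$. Since $CH+HC=M$, only $M=O(g)$ has to be checked.

In an orthonormal eigenbasis of $C$, the matrix $M$ is symmetric and $M_{ab}=0$ whenever $\lambda_a=\lambda_b=0$. Hence $\|M\|\le c\|MC\|$ for a constant $c$. From $MC=MPC+MHC$ and (5), we obtain

$$\|M\|\le O(g)+c\,\|M\|\,\|HC\|.$$

Since $HC\to0$ as $A\to A_*$, this gives $M=O(g)$. ∎

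## 6 Conclusion

The fixed points of the flow (2) and their Lyapunov stability have been determined by elementary means, for every positive semidefinite $B$ and positive definite $W$. Formula (10) accounts for all unstable fixed points, and formula (13) for all stable ones. Like the theorems of [1], these results concern the continuous-time flow. Convergence of the sample-by-sample algorithm with a finite learning coefficient is not addressed.
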